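\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Assumptions}[Theorem]{Assumptions}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Vs}{V^{\mathrm{sig}}}
\newcommand{\Vp}{V^{\mathrm{pub}}}
\newcommand{\Vo}{V^{\mathrm{priv}}}

\begin{document}

\title{Optimal control of instantaneous default cascades on diversified networks: distress signals suffice, default notices need not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lender of last resort controls, at a quadratic cost and without constraints, the drifts of $n$ banks driven by independent Brownian motions. A bank fails at a hitting time, and its creditors lose capital at once. We assume that total exposures are bounded, single exposures are at most $\delta$, initial capitals are bounded away from zero, and default costs are bounded and nonincreasing in time. On every such network, uniformly in $n$, the optimal cost per bank is within $C\delta^{1/3}\log(1/\delta)$ of that of a problem with independent banks and deterministic barriers. This accuracy is attained by a policy in which each bank sends at most one distress signal to its creditors. If $\delta\log n\to0$, no communication is needed. This scale is sharp. For every $\varepsilon>0$ we construct models with $\delta\to0$ and $\delta\log n$ bounded in which signals cost at most $\varepsilon$ times a guarantee of all banks, while every policy based on each bank's own information and on the real time list of all defaults costs at least $1-\varepsilon$ times that guarantee.
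\end{abstract}

\textbf{AMS Classification subjects:} 93E20, 93A14, 60K35, 91G45. \medskip

\textbf{Keywords or phrases:} Stochastic optimal control, multiple hitting times, default cascades, decentralized control, financial network.

\section{Introduction}

Stochastic optimal control is a natural language for the interventions of a \textit{lender of last resort} (LOLR) in a system of banks. When banks may fail, two descriptions of failure are available. In the reduced form approach default times are inaccessible and are added to the filtration, see \cite{Pha}. In the structural approach a bank fails when its capital hits a barrier.

Cordoni and Di Persio \cite{CDP} formulated a structural control problem in which $n$ components fail in an unknown order, and in which coefficients and barriers change at each failure. They treat it by backward induction over all sets of failed components. In the linear--quadratic case they arrive at a diagonal feedback, with coefficients indexed by the set of failed components. Their work suggests two questions about large networks. Can the recursion over $2^n$ sets be replaced by a problem for $n$ separate banks? And in order to support a bank, is it enough to know its own state and who has failed so far?

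We answer both questions for contagion through the barriers. The capital of bank $i$ is
\begin{equation}\label{EQN:Intro}
X^i_t=x_i+\mu_it+W^i_t+\int_0^t\alpha^i_s\,ds-\sum_{j=1}^nA_{ij}\Ind{\tau_j\le t}\,,\qquad \tau_i=\inf\{t:X^i_t\le0\}\,,
\end{equation}
where $A_{ij}\ge0$ is the exposure of $i$ to $j$, and the LOLR minimizes
\begin{equation}\label{EQN:Cost}
J(\alpha)=\EE\sum_{i=1}^n\Big[\frac{r_i}2\int_0^T|\alpha^i_t|^2dt+g_i(\tau_i)\Big]\,.
\end{equation}
The rows of $A$ have bounded sums and its entries are at most $\delta$. No symmetry, limiting structure or smallness of the total exposure is required. The remaining hypotheses are in Assumptions \ref{ASS:1}.

The answer to the first question is yes. Theorem \ref{THM:Main} shows that the optimal cost is within $Cn\delta^{1/3}\log(1/\delta)$ of the value of a \textit{reduced problem}, in which independent banks face deterministic barriers. The same accuracy is reached by a local policy in which each bank warns its creditors at most once.

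The answer to the second question depends on the size of the network. If $\delta\log n$ is small, each bank's own information is enough, see Theorem \ref{THM:Priv}. Theorem \ref{THM:Pub} shows that this scale cannot be improved. There are networks in which each bank has a diverging number of counterparties, of order $\log n$, and in which own information together with instant knowledge of every default achieves almost nothing beyond a guarantee of all banks. On the same networks, distress signals save almost all the cost of that guarantee. Thus diversification justifies the reduced \textit{value}, but it does not justify a decentralized \textit{policy}. The loss can be an arbitrarily large factor, and it persists as $\delta\to0$.

Uncontrolled systems of the form \eqref{EQN:Intro} were studied in the mean field case in \cite{HLS,NS1}, and with heterogeneous exposures of a prescribed structure in \cite{FS,NS2}. The closest work on control is by Cuchiero, Reisinger and Rigger \cite{CRR}, who identify the large population limit for the complete graph with bounded controls. Convergence for exchangeable particles with absorption and regular interaction is proved in \cite{CJS}, and optimal rates for Lipschitz mean field costs are obtained in \cite{Mun}. Static bailouts on block models are treated in \cite{DVV}. On general networks, Jackson and Lacker \cite{JL} show that decentralized controls lose only $O(1/d)$ per agent on any $d$-regular graph, whatever $n$ is, when the dynamics are uncoupled and the costs are smooth and convex. Theorem \ref{THM:Pub} shows that no such principle holds under instantaneous contagion.

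Several ideas used below come from elsewhere. Covering the possible loss profiles follows the strategy of nonlinear large deviations \cite{CD}, and the covering is obtained by Maurey's sampling argument \cite{Pis}. The lower bound combines pathwise duality \cite{Rog} with an offset maximal inequality of the kind used in \cite{LRS}. The spread of a rare seed is familiar from bootstrap percolation \cite{AL} and threshold contagion \cite{Mor}. The new difficulty in Theorem \ref{THM:Pub} is that a seed must be found against every policy, including those that react instantly to each default. We do not use the maximum principle of \cite{CDP}.

We do not claim that the exponent $1/3$ is optimal. Common noise, bounded controls and volatilities that change at default are not treated.

Section \ref{SEC:GS} introduces the setting and the reduced problem. Sections \ref{SEC:Low} and \ref{SEC:Up} prove the lower and the upper bound, and Section \ref{SEC:Priv} treats controls without communication. Section \ref{SEC:Pub} is devoted to policies based on public information.

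\section{The general setting}\label{SEC:GS}

Fix $T>0$, $\Lambda\ge1$ and $\delta\in(0,1/2]$. Default times take values in $\mathbb T=[0,T]\cup\{\infty\}$, and an element of $\mathbb T^n$ is called a \textit{history}.

\begin{Assumptions}\label{ASS:1}
For all $i,j\in\{1,\dots,n\}$:
\begin{description}
\item[(i)] $x_i\ge1/\Lambda$, $|\mu_i|\le\Lambda$ and $1/\Lambda\le r_i\le\Lambda$;
\item[(ii)] $g_i:\mathbb T\to[0,\Lambda]$ is nonincreasing and $g_i(\infty)=0$;
\item[(iii)] $0\le A_{ij}\le\delta$, $A_{ii}=0$ and $\sum_kA_{ik}\le\Lambda$.
\end{description}
\end{Assumptions}

Unequal constant volatilities are reduced to this setting by rescaling each bank, which is why we allow unequal weights $r_i$. In this section $C$ denotes a constant depending only on $T$ and $\Lambda$.

A \textit{control} is a progressively measurable process $\alpha$ with $\EE\int_0^T|\alpha_t|^2dt<\infty$, on any filtered probability space carrying an $n$-dimensional Brownian motion $W$. The gross capital of bank $i$, and its loss in a history $\sigma$, are
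\[
\xi^i_t=x_i+\mu_it+W^i_t+\int_0^t\alpha^i_s\,ds\,,\qquad \ell^i_t(\sigma)=\sum_jA_{ij}\Ind{\sigma_j\le t}\,.
\]
Cascades are resolved in the usual minimal way. Start from $D=\emptyset$. Wait until some bank $i\notin D$ satisfies $\xi^i_t\le\sum_{j\in D}A_{ij}$, add all such banks to $D$ with default time $t$, and repeat, possibly at the same time $t$. This defines a history $\tau$ which solves \eqref{EQN:Intro}. We write $\ell^i_t=\ell^i_t(\tau)$.

We will use the following comparison. If $\sigma\in[0,\infty]^n$ satisfies
\begin{equation}\label{EQN:Comp}
\xi^i_t>\ell^i_t(\sigma)\qquad\text{for all $i$ and all $t\in[0,T]$ with $t<\sigma_i$}\,,
\end{equation}
then $\tau_i\ge\sigma_i$ for all $i$. Indeed, consider the first step at which a bank $i$ is added at a time $t<\sigma_i$. Every $j\in D$ then has $\sigma_j\le t$, so that $\xi^i_t\le\ell^i_t(\sigma)$, a contradiction.

\begin{Example}\label{EX:Line}
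Suppose that $d$ banks have mutual exposures $\delta$ and that their capitals are $0,\delta,\dots,(d-1)\delta$. Then all of them fail at once, whereas none fails if the first capital is slightly positive. Small exposures therefore do not imply a small influence of one bank on the others.
\end{Example}

Let $V$ be the infimum of \eqref{EQN:Cost} over all controls. To restrict information, we give each bank its own filtered space $(\Omega_i,\mathbb F^i,\PP_i)$, with a Brownian motion $W^i$, and we work on the product. We consider three classes.
\begin{description}
\item[Private controls.] Each $\alpha^i$ is $\mathbb F^i$-progressive.
\item[Signal controls.] Each bank $j$ has an $\mathbb F^j$-stopping time $\rho_j$. The process $\alpha^i$ is progressive for the filtration generated by $\mathbb F^i$ and by the processes $\Ind{\rho_j\le t}$ with $A_{ij}>0$.
\item[Public controls.] We have $\alpha^i_t=a_i(t,\omega_i,\tau)$. Here $a_i(t,\omega_i,\sigma)$ is $\mathbb F^i$-progressive, jointly with Borel measurability in $\sigma$. It is square integrable in $t$ for all $(\omega_i,\sigma)$, and it depends on $\sigma$ only through the names and times of the defaults before $t$. The system is then constructed pathwise, from one cascade to the next.
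\end{description}
Public controls include all Lipschitz feedbacks of a bank's own capital whose coefficients depend on the set of failed banks. The values of the three classes, with the spaces $\Omega_i$ free, are denoted by $\Vo$, $\Vs$ and $\Vp$. Thus $V\le\Vs\le\Vo$ and $V\le\Vp\le\Vo$.

A \textit{plan} consists of a private control $\beta$, with gross capitals $\zeta^i$, and of deterministic, nondecreasing, right continuous barriers $h_i\ge0$ such that
\begin{equation}\label{EQN:Plan}
\sum_jA_{ij}\,\PP(\tau^h_j\le t)\le h_i(t)\quad\text{for all }i,t\,,\qquad\text{where }\ \tau^h_j=\inf\{t\le T:\zeta^j_t\le h_j(t)\}\,.
\end{equation}
Its cost is \eqref{EQN:Cost} with $(\beta,\tau^h)$ in place of $(\alpha,\tau)$. The \textit{reduced value} $\bar V$ is the infimum of the cost over all plans. In a plan the banks are independent, and they are coupled only through the laws of their default times. Taking $\beta=0$ and $h_i\equiv\Lambda$ shows that $\bar V$, like the other values, lies in $[0,\Lambda n]$.

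\begin{Theorem}\label{THM:Main}
Let Assumptions \ref{ASS:1} hold and set $\Delta=\delta^{1/3}\log(1/\delta)$. Then, for every $n$,
\[
\bar V-Cn\Delta\le V\le\Vs\le\bar V+Cn\Delta\,.
\]
\end{Theorem}

In the proof we may assume that $\delta$ is smaller than a constant depending on $T$ and $\Lambda$. Set
\[
L=\log(1/\delta)\,,\quad u_0=\delta^{1/3}L^{1/2}\,,\quad K=\lceil1/\delta\rceil\,,\quad\eta=T/K\,,\quad t_k=k\eta\,.
\]
We compare every value with a discrete version of the reduced problem. For $h\in[0,\infty)^{n\times K}$ and a private control $\beta$, let
\begin{equation}\label{EQN:Flag}
\rho_j=\min\{t_k:1\le k\le K,\ \zeta^j_{t_k}\le h_{jk}\}\,,\qquad\min\emptyset=\infty\,.
\end{equation}
Let $U(h)$ be the infimum of $\EE\sum_j[\frac{r_j}2\int_0^T|\beta^j|^2dt+g_j(\rho_j)]$ under the constraints
\begin{equation}\label{EQN:Disc}
\sum_jA_{ij}\,\PP(\rho_j\le t_k)\le h_{ik}+u_0\qquad\text{for all }i,k\,,
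\end{equation}
and let $U=\inf_hU(h)$. Restricting the barriers of a plan to the grid gives $\rho_j\ge\tau^h_j$. Hence
\begin{equation}\label{EQN:UV}
U\le\bar V\,.
\end{equation}

We also recall two facts on the relative entropy $\mathcal H$. Let $P_j$ be the law of $(x_j+\mu_jt+W^j_t)_{t\le T}$. For any control, the law $Q$ of $\xi^j$ satisfies
\begin{equation}\label{EQN:Fol}
\mathcal H(Q|P_j)\le\frac12\,\EE\int_0^T|\alpha^j_t|^2dt\,,
\end{equation}
and every $Q$ of finite entropy is obtained with equality on a suitable space. This is due to F\"ollmer, see \cite{Leh}. The same inequality for the whole vector $\xi$ shows that its law is absolutely continuous with respect to $\otimes_jP_j$. Second, for bounded $\Psi$,
\begin{equation}\label{EQN:Gibbs}
\inf_Q\big\{\mathcal H(Q|P_j)+\EE^Q\Psi\big\}=-\log\EE^{P_j}e^{-\Psi}\,.
\end{equation}

\subsection{A lower bound under full information}\label{SEC:Low}

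The first step is to show that few loss profiles are possible.

\begin{Lemma}\label{LEM:Net}
There is a finite set $\mathcal N\subset[0,\infty)^{n\times K}$ with $\log|\mathcal N|\le Cn\Delta$ such that, for every history $\sigma$, some $h\in\mathcal N$ satisfies
\begin{equation}\label{EQN:Net}
h_{ik}\le\ell^i_{t_k}(\sigma)\le h_{ik}+u_0\qquad\text{for all }i,k\,.
\end{equation}
\end{Lemma}

\begin{proof}
Fix $\sigma$. Let $S$ contain each bank independently with probability $q=48\Lambda\delta^{1/3}$, and put $\ell^S_{ik}=q^{-1}\sum_{j\in S}A_{ij}\Ind{\sigma_j\le t_k}$. This sum has mean $\ell^i_{t_k}(\sigma)$, variance at most $\Lambda\delta/q$, and terms bounded by $\delta/q$. By Bernstein's inequality,
\[
\PP\big(|\ell^S_{ik}-\ell^i_{t_k}(\sigma)|>u_0/2\big)\le2\exp\Big(-\frac{qu_0^2}{16\Lambda\delta}\Big)=2\delta^3\,.
\]
Call $i$ bad if this event occurs for some $k$. Since $K\le2/\delta$, Markov's inequality gives a set $S$ with $|S|\le3qn$ and at most $12\delta^2n$ bad banks. Put $h_{ik}=u_0\lfloor\ell^i_{t_k}(\sigma)/u_0\rfloor$ if $i$ is bad, and $h_{ik}=(\ell^S_{ik}-u_0/2)^+$ otherwise. Then \eqref{EQN:Net} holds.

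The array $h$ is determined by the set $S$, with one of $K+1$ labels on each element, and by the set of bad banks, with one of at most $(\Lambda/u_0+1)^K$ labels on each element. For $0<v\le1$, the number of subsets of size at most $vn$ with labels from a set of size $M$ is at most $(eM/v)^{vn}$. Hence $\log|\mathcal N|\le CnqL+Cn\delta^2KL\le Cn\Delta$.
\end{proof}

\begin{Proposition}\label{PRO:Low}
We have $V\ge U-Cn\Delta$.
\end{Proposition}

\begin{proof}
Fix $h\in\mathcal N$ and regard $\rho_j$ in \eqref{EQN:Flag} as a function of a path. By F\"ollmer's result, $U(h)$ is the infimum of $\sum_j[r_j\mathcal H(Q_j|P_j)+\EE^{Q_j}g_j(\rho_j)]$ over the laws $Q_1,\dots,Q_n$ satisfying \eqref{EQN:Disc}. This is a convex problem with finitely many affine constraints, and the laws $P_j(\,\cdot\,|\rho_j=\infty)$ satisfy them strictly. By Lagrange duality \cite[Sec.~8.6]{Lue} and \eqref{EQN:Gibbs}, there are multipliers $y_{ik}\ge0$ such that
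\begin{equation}\label{EQN:Dual}
U(h)=\sum_j\phi_j-\sum_{i,k}y_{ik}(h_{ik}+u_0)\,,
\end{equation}
where
\[
\phi_j=-r_j\log\EE^{P_j}e^{-\Psi_j/r_j}\,,\qquad\Psi_j=g_j(\rho_j)+\sum_{i,k}y_{ik}A_{ij}\Ind{\rho_j\le t_k}\,.
\]
The function $D_j=\exp((\phi_j-\Psi_j)/r_j)$ is a probability density with respect to $P_j$, bounded above and away from zero. By martingale representation it is the stochastic exponential of a progressive path functional.

Now let $\alpha$ be any control, and let $b^j$ be that functional evaluated along $\xi^j$. The law of $\xi^j$ is absolutely continuous with respect to $P_j$, so almost surely
\begin{equation}\label{EQN:LogD}
\log D_j(\xi^j)=\int_0^Tb^j\,dW^j+\int_0^T\Big(b^j\alpha^j-\frac12|b^j|^2\Big)dt\,.
\end{equation}

Consider the event on which \eqref{EQN:Net} holds for $\sigma=\tau$. There $\xi^j_{t_k}\le h_{jk}$ implies $\tau_j\le t_k$, so that $\rho_j(\xi^j)\ge\tau_j$. Consequently $g_j(\rho_j)\le g_j(\tau_j)$ and $\sum_jA_{ij}\Ind{\rho_j\le t_k}\le h_{ik}+u_0$. By \eqref{EQN:Dual}, on this event
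\[
\sum_jg_j(\tau_j)\ge\sum_j\Psi_j(\xi^j)-\sum_{i,k}y_{ik}(h_{ik}+u_0)=U(h)-\sum_jr_j\log D_j(\xi^j)\,.
\]
Define
\[
M_h=\sum_jr_j\int_0^T(b^j-\alpha^j)\,dW^j-\sum_j\frac{r_j}2\int_0^T|b^j-\alpha^j|^2dt\,.
\]
We add the control cost and use \eqref{EQN:LogD}. Since the events above cover the whole space as $h$ ranges over $\mathcal N$, we obtain almost surely
\[
\sum_j\Big[\frac{r_j}2\int_0^T|\alpha^j|^2dt+g_j(\tau_j)\Big]\ge U-\max_{h\in\mathcal N}M_h-\sum_jr_j\int_0^T\alpha^j\,dW^j\,.
\]
The last sum has mean zero. Since $r_j\le\Lambda$, each $e^{M_h/\Lambda}$ is bounded by a stochastic exponential, and so has mean at most one. By Jensen's inequality $\EE\max_hM_h\le\Lambda\log|\mathcal N|$, and Lemma \ref{LEM:Net} concludes the proof.
\end{proof}

\subsection{An upper bound by distress signals}\label{SEC:Up}

For a scalar process we write $\|\chi\|^2=\EE\int_0^T|\chi_t|^2dt$. By the Cauchy--Schwarz inequality, if $\sum_i\|\beta^i\|^2\le Cn$ and $\|\chi^i\|\le v\le C$ for all $i$, then
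\begin{equation}\label{EQN:CS}
\sum_ir_i\|\beta^i+\chi^i\|^2\le\sum_ir_i\|\beta^i\|^2+Cnv\,.
\end{equation}
The next lemma turns a likely bound on the noise into an almost sure one.

\begin{Lemma}\label{LEM:Guard}
Let $B$ be a Brownian motion and let $a,l>0$. There is a process $\gamma\ge0$, progressive for the filtration of $B$, such that almost surely $B_t+\int_0^t\gamma\,ds>-a$ for all $t\le l$, and
\[
\EE\int_0^l\gamma^2dt\le9\,l\,a^{-2}e^{-a^2/(8l)}\,.
\]
\end{Lemma}

\begin{proof}
Set $\gamma=0$ until $B$ hits $-a/2$. This happens before $l$ with probability at most $e^{-a^2/(8l)}$. From then on set $\gamma=3/(2R)$, where $dR=dB+3\,dt/(2R)$ and $R$ starts from $a/2$. Then $B+\int\gamma=R-a$. The process $R$ is a Bessel process of dimension four. It stays positive, and $R^{-2}$ is a supermartingale starting from $4/a^2$.
\end{proof}

Given times $\rho_j$ with values in $\{t_1,\dots,t_K,\infty\}$, we define the announced loss and its mean by
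\[
\hat\ell^i_t=\sum_jA_{ij}\Ind{\rho_j\le t}\,,\qquad\bar\ell^i_t=\EE\,\hat\ell^i_t\,.
\]
Both are step functions which jump only on the grid. Put $\varphi(u)=u\sqrt{\log(1/u)}$.

\begin{Lemma}\label{LEM:Cushion}
There is $\bar u\in(0,1/e]$, depending only on $T$ and $\Lambda$, with the following property. For every $u\in[u_0,\bar u]$ there are a time $s\in(0,T]$, a private control $\alpha$, and $\mathbb F^i$-stopping times $\rho_i$ with values in $\{t_1,\dots,t_K,\infty\}$, such that
\begin{equation}\label{EQN:CushCost}
\sum_i\Big[\frac{r_i}2\|\alpha^i\|^2+\EE g_i(\rho_i)\Big]\le U+Cn\varphi(u)\,,
\end{equation}
and such that almost surely, for all $i$ and $t\in[0,T]$,
\begin{equation}\label{EQN:Cush}
\xi^i_t>0\quad\text{if }t\le s\,,\qquad\qquad\xi^i_t>\bar\ell^i_{t-\eta}+u\quad\text{if }s\le t<\rho_i+\eta\,.
\end{equation}
\end{Lemma}

\begin{proof}
Choose $h$ and $\beta$ satisfying \eqref{EQN:Disc}, with cost at most $U+nu_0$. Let $\zeta^i$ be the corresponding gross capitals, and let $\rho_i$ be given by \eqref{EQN:Flag}. Note that $\sum_i\|\beta^i\|^2\le Cn$.

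Set $s=(64\Lambda^2\log(1/u))^{-1}$, and choose $\bar u$ so that $s\le T$. For small $\delta$ we have $s\ge2\eta$ and $\Lambda\eta\le u_0$. Let $\chi^i$ be the sum of three nonnegative drifts:
\begin{itemize}
\item the constant $6u/s$ on $[0,s]$;
\item the drift of Lemma \ref{LEM:Guard} for $W^i$ on $[0,s]$, with $a=1/(2\Lambda)$;
\item on each $[t_k,t_{k+1})$, the drift of Lemma \ref{LEM:Guard} for $W^i-W^i_{t_k}$, with $a=u_0$.
\end{itemize}
Their norms are at most $C\varphi(u)$, $Cu$ and $Cu_0^{-1}e^{-u_0^2/(16\eta)}\le Cu_0$, respectively. We take $\alpha^i=(\beta^i)^++\chi^i$, and \eqref{EQN:CushCost} follows from \eqref{EQN:CS}.

For $t\le s$ we have $\xi^i_t>1/\Lambda-\Lambda s-1/(2\Lambda)\ge0$. Now let $s\le t<\rho_i+\eta$, with $t_k\le t<t_{k+1}$. Then $k\ge2$ and $\rho_i>t_{k-1}$. Hence, by \eqref{EQN:Disc},
\[
\zeta^i_{t_{k-1}}>h_{i,k-1}\ge\bar\ell^i_{t-\eta}-u_0\,.
\]
The interval $[t_{k-1},t]$ meets at most two periods of the grid, and in each of them the third drift keeps the fall of the noise below $u_0$. Therefore
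\[
\xi^i_t-\zeta^i_{t_{k-1}}\ge6u-2\Lambda\eta-2u_0\ge6u-4u_0\,.
\]
Since $u\ge u_0$, this gives \eqref{EQN:Cush}.
\end{proof}

In the setting of Lemma \ref{LEM:Cushion}, define
\[
\varsigma_i=\min\{t_k:1\le k\le K,\ \hat\ell^i_{t_k}>\bar\ell^i_{t_k}+u/2\}\,,\qquad Z=\{i:\varsigma_i<\infty\}\,.
\]
The times $\rho_j$ are independent and $\sum_jA_{ij}^2\le\Lambda\delta$. Hoeffding's inequality thus gives, for small $\delta$,
\begin{equation}\label{EQN:Hoef}
\PP(i\in Z)\le Ke^{-u^2/(2\Lambda\delta)}\le\delta^3e^{-(u^2-u_0^2)/(2\Lambda\delta)}\,.
\end{equation}

\begin{Remark}
The policy used below is simple. Each bank follows its plan with a small extra cushion. At time $\rho_i$ it warns its creditors, and the cushion guarantees that it survives for one more period. A creditor that has received too many warnings uses this period to raise enough capital to cover all its exposures. This is expensive, but it is needed for very few banks.
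\end{Remark}

\begin{proof}[Proof of Theorem \ref{THM:Main}]
Apply Lemma \ref{LEM:Cushion} with $u=u_0$, and note that $\varphi(u_0)\le\Delta$. Put $\sigma_i=(\rho_i+\eta)\vee s$, so that
\[
\ell^i_t(\sigma)=\hat\ell^i_{t-\eta}\Ind{t\ge s}\,.
\]

First take the barriers $h_i(t)=\bar\ell^i_{t-\eta}\Ind{t\ge s}$. By \eqref{EQN:Cush}, under the control $\alpha$ we have $\tau^h_i\ge\sigma_i\ge\rho_i$. Hence $(\alpha,h)$ satisfies \eqref{EQN:Plan}, and \eqref{EQN:CushCost} gives
\begin{equation}\label{EQN:VU}
\bar V\le U+Cn\Delta\,.
\end{equation}

Next add to $\alpha^i$ the drift $\Lambda/\eta$ on $(\varsigma_i,\varsigma_i+\eta]\cap[0,T]$. The result is a signal control. By \eqref{EQN:Hoef} the added drift has norm at most $C\delta$. We check \eqref{EQN:Comp} for the new gross capitals.
\begin{itemize}
\item If $t<s$, then $\ell^i_t(\sigma)=0<\xi^i_t$.
\item If $s\le t<\sigma_i$ and $t<\varsigma_i+\eta$, then $\ell^i_t(\sigma)\le\bar\ell^i_{t-\eta}+u/2<\xi^i_t$.
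\item If $s\le t<\sigma_i$ and $t\ge\varsigma_i+\eta$, then the bank has received the additional amount $\Lambda$, so $\xi^i_t>\Lambda\ge\ell^i_t(\sigma)$.
\end{itemize}
Therefore $\tau_i\ge\rho_i$ for all $i$, almost surely. By \eqref{EQN:CS} and \eqref{EQN:CushCost} we get $\Vs\le U+Cn\Delta$. The theorem follows from this bound, \eqref{EQN:UV}, \eqref{EQN:VU} and Proposition \ref{PRO:Low}.
\end{proof}

\subsection{Controls without communication}\label{SEC:Priv}

Signals can be dropped if no bank is likely to need them, or if the network does not amplify small sets of failures. To express the second condition, let
\[
\lambda=\min\big\{\|A-\bar A\|_{\mathrm{op}}:\ 0\le\bar A_{ij}\le\Lambda/n\ \text{ for all }i,j\big\}\,.
\]
For instance, $\lambda^2=O(1/d)$ if $A$ is the normalized adjacency matrix of a $d$-regular graph whose nontrivial eigenvalues are $O(\sqrt d)$.

\begin{Theorem}\label{THM:Priv}
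Under Assumptions \ref{ASS:1},
\[
\Vo\le\bar V+Cn\Big(\Delta+\min\{\delta\log n,\lambda^2\}^{1/3}\Big)\,.
\]
\end{Theorem}

\begin{proof}
We use the private control of Lemma \ref{LEM:Cushion} with $u=u_0+v$, where $v=\sqrt{2\Lambda\delta\log n}$ or $v=6\lambda$. If $u>\bar u$, then $v\ge\bar u/2$ and the corresponding bound is trivial. Otherwise $\varphi(u)\le\Delta+Cv^{2/3}$.

Let $S_0=Z$ and $S_{m+1}=Z\cup\{i:\sum_{j\in S_m}A_{ij}>u/2\}$. These sets increase to a set $S$. Put $\sigma_i=s$ for $i\in S$, and $\sigma_i=(\rho_i+\eta)\vee s$ otherwise. No loss occurs in $\sigma$ before $s$. For $i\notin S$ and $t\ge s$ we have
\[
\ell^i_t(\sigma)\le\hat\ell^i_{t-\eta}+\sum_{j\in S}A_{ij}\le\bar\ell^i_{t-\eta}+u\,.
\]
So \eqref{EQN:Cush} implies \eqref{EQN:Comp}, and $\tau_i\ge\rho_i$ for $i\notin S$. It follows that
\[
\Vo\le U+Cn\varphi(u)+\Lambda\,\EE|S|\,.
\]
By \eqref{EQN:UV}, it remains to show that $\EE|S|\le Cn\delta^2$.

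If $v=\sqrt{2\Lambda\delta\log n}$, then \eqref{EQN:Hoef} gives $\PP(Z\ne\emptyset)\le\delta^3$, and $S$ is empty when $Z$ is.

Let $v=6\lambda$, let $\bar A$ attain the minimum defining $\lambda$, and suppose that $|Z|\le un/(8\Lambda)$. If $|S_m|\le2|Z|$, every entry of $\bar A\mathbf 1_{S_m}$ is at most $u/4$. The number of entries of $(A-\bar A)\mathbf 1_{S_m}$ larger than $u/4$ is at most $16\lambda^2|S_m|/u^2\le|Z|$. Hence $|S_{m+1}|\le2|Z|$, and by induction $|S|\le2|Z|$. By Markov's inequality and \eqref{EQN:Hoef}, $\EE|S|\le(2+8\Lambda/u)\,\EE|Z|\le Cn\delta^2$.
\end{proof}

\section{The public information problem}\label{SEC:Pub}

We now show that the factor $\log n$ in Theorem \ref{THM:Priv} is needed, even if every default is announced at once to every bank.

Let $G$ be a $3$-regular graph on $m$ vertices in which every set of $k\le m/2$ vertices has at least $k/6$ outgoing edges. Such graphs exist for all large even $m$, see \cite{Bol}. Replace each vertex by a \textit{block} of $d$ banks, so that $n=md$. Put $A_{ij}=\kappa/d$ if $i\ne j$ belong to the same block or to adjacent blocks, and $A_{ij}=0$ otherwise. All banks have the same data:
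\[
T=1\,,\qquad x_i=x\,,\qquad\mu_i=0\,,\qquad r_i=1\,,\qquad g_i(t)=c\quad\text{for }t\le1\,.
\]
For fixed $x,c,\kappa$ and $d\ge2\kappa$, Assumptions \ref{ASS:1} hold with a fixed $\Lambda$ and $\delta=\kappa/d$.

Let $p$ be the probability that $x+W^1$ hits zero before time $1$. The LOLR can guarantee all banks by conditioning each of them not to hit zero. This is a private control under which nobody fails, and its cost is
\[
\mathcal G=-n\log(1-p)\,,\qquad np\le\mathcal G\le np/(1-p)\,.
\]

\begin{Theorem}\label{THM:Pub}
For every $\varepsilon\in(0,1)$ there are positive constants $x,c,\kappa,C_*,d_0$ such that, for all $d\ge d_0$ and all graphs $G$ as above,
\begin{description}
\item[(i)] $V\le\Vs\le\varepsilon\,\mathcal G$;
\item[(ii)] if $d\ge C_*\log n$, then $\Vp\le\Vo\le\varepsilon\,\mathcal G$;
\item[(iii)] if $d\le C_*^{-1}\log n$, then $(1-\varepsilon)\,\mathcal G\le\Vp\le\Vo\le\mathcal G$.
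\end{description}
\end{Theorem}

\begin{Remark}
The reason for (iii) is the following. A bank that is allowed to fail must come close to its barrier, and the public does not know when it does so. Suppose that many banks of one block are allowed to fail at the same time. Then they are lined up as in Example \ref{EX:Line} with probability at least $e^{-Cd}$, and the resulting cascade sweeps the network before anybody can react. With more than $e^{Cd}$ opportunities, this does happen. So at each time only a few banks can be allowed to fail, and this costs almost as much as guaranteeing all of them.
\end{Remark}

\begin{proof}
Set
\[
c=\varepsilon/3\,,\qquad\theta=\varepsilon/48\,,\qquad M=\log(12/\varepsilon)\,,\qquad\kappa=4x/\theta\,.
\]
The number $x\ge2$ will be large, and $\gamma\in(0,1)$ will be a small number chosen after $x$. In this proof $C$ denotes an absolute constant.

For large $x$, the probability that $x+W^1$ hits $x^{-2}$ before time $1$ is at most $2p$, and $8\kappa p\le x^{-2}$. So $\beta=0$ and $h_i\equiv x^{-2}$ form a plan, and $\bar V\le2cnp$. Claims (i) and (ii) follow from Theorems \ref{THM:Main} and \ref{THM:Priv}, for $d_0$ and $C_*$ large.

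To prove (iii), we take $p\le\varepsilon/2$ and show that $J(\alpha)\ge(1-\varepsilon/2)np$ for every public control. We may assume that $J(\alpha)\le np$. If $N$ is the number of defaults up to time $1$, then
\begin{equation}\label{EQN:Apriori}
\sum_j\|\alpha^j\|^2\le2np\,,\qquad\EE N\le np/c\,.
\end{equation}

\medskip
\noindent\textit{Step 1: removing banks.}
For a history $\sigma$, let
\[
\xi^j_t(\sigma)=x+W^j_t+\int_0^ta_j(s,\omega_j,\sigma)\,ds\,,\qquad\tau_j(\sigma)=\inf\{t\le1:\xi^j_t(\sigma)\le\ell^j_t(\sigma)\}\,.
\]
For fixed $\sigma$ these are functions of $\omega_j$ alone. For a set $S$ of banks, let $\sigma^S$ be the history of the system in which the banks of $S$ never fail. It is a function of $(\omega_j)_{j\notin S}$. The constructions of $\tau$ and $\sigma^S$ coincide until the first step at which a bank of $S$ fails. Therefore
\begin{equation}\label{EQN:Cav}
\min_{j\in S}\tau_j=\min_{j\in S}\tau_j(\sigma^S)\,,
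\end{equation}
and $\tau$ and $\sigma^S$ have the same defaults before this time. We write $\sigma^j$ for $\sigma^{\{j\}}$.

A bank $j$ is a \textit{trigger} if $\tau_j\le1$ and $\xi^j_{\tau_j}=\ell^j_{\tau_j-}$. Almost surely, no two triggers fail at the same time. This holds for $\alpha=0$ by the strong Markov property, because barriers are constant between cascades, and it holds in general by absolute continuity.

For $t\in(0,1]$ and $w>0$, define
\[
\pi_j(t,w;\sigma)=\PP_j\big(\tau_j(\sigma)\ge t,\ \xi^j_t(\sigma)\le\ell^j_{t-}(\sigma)+w\big)\,.
\]
We say that $j$ is \textit{at risk} at time $t$ in the history $\sigma$ if $\sigma_j\ge t$ and
\[
\pi_j(t,w;\sigma)\ge\gamma^2w^4\qquad\text{for all }w\in\{1,1/2,1/4,\dots\}\,.
\]
A block is \textit{crowded} if more than $2\theta d$ of its banks are at risk. Both notions depend only on the defaults before $t$. Let $\Gamma_j(\sigma)$ be the set of times at which $j$ is at risk and its block is not crowded. For every $\sigma$ and $t$,
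\begin{equation}\label{EQN:Few}
\sum_j\Ind{t\in\Gamma_j(\sigma)}\le2\theta n\,.
\end{equation}
Finally, call $\sigma$ \textit{mild} for $j$ if it contains fewer than $n/4$ defaults and $\ell^j_1(\sigma)\le1$. Let $F_j$ be the event that $\sigma^j$ is mild for $j$ and that $j$ is a trigger with $\tau_j\notin\Gamma_j(\sigma^j)$.

\medskip
\noindent\textit{Step 2: avoiding $F_j$ is expensive.}
Let $\nu$ be the law of the hitting time of zero by $x+W^1$, restricted to $[0,1]$. Its mass is $p$. Condition on $\omega^{-j}=(\omega_i)_{i\ne j}$, and suppose that $\sigma^j$ is mild for $j$. By \eqref{EQN:Cav}, bank $j$ then faces the fixed nondecreasing step barrier $\ell^j(\sigma^j)\le1$.

Consider an uncontrolled path $x+W^j$ facing this barrier, and an open interval on which the barrier equals $b$. If the path first hits the level $b$ in this interval, it is a trigger at that time. The density $y(2\pi t^3)^{-1/2}e^{-y^2/(2t)}$ of this hitting time, where $y=x-b\ge1$, is decreasing in $y$ for $t\le1$. So the uncontrolled path is a trigger at a time outside $\Gamma_j(\sigma^j)$ with probability at least $p-\nu(\Gamma_j(\sigma^j))$.

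Apply \eqref{EQN:Fol} to bank $j$ with its control switched off at $\tau_j$, and apply \eqref{EQN:Gibbs} with $\Psi$ equal to $M$ times the indicator of the event just described. Since $-\log(1-z)\ge z$, we get
\begin{equation}\label{EQN:One}
\EE\Big[\frac12\int_0^1|\alpha^j|^2dt+M\mathbf 1_{F_j}\,\Big|\,\omega^{-j}\Big]\ge(1-e^{-M})p-\nu(\Gamma_j(\sigma^j))\,.
\end{equation}

Let $R_j=\{\PP(\tau_j\le1|\omega^{-j})\le1/2\}$. By \eqref{EQN:Apriori}, $\sum_j\PP(R_j^c)\le2np/c$. On $\{\tau_j=\infty\}$ we have $\sigma^j=\tau$. Hence, for every measurable $Y\ge0$,
\[
\EE\big[Y(\sigma^j)\mathbf 1_{R_j}\big]\le2\,\EE\big[Y(\sigma^j)\Ind{\tau_j=\infty}\big]\le2\,\EE Y(\tau)\,.
\]
With \eqref{EQN:Few}, this gives $\sum_j\EE[\nu(\Gamma_j(\sigma^j))\mathbf 1_{R_j}]\le4\theta np$. The columns of $A$ sum to at most $4\kappa$, so it also gives
\[
\sum_j\PP\big(R_j,\ \sigma^j\text{ is not mild for }j\big)\le2n\,\PP(N\ge n/4)+2\sum_j\EE\,\ell^j_1\le8(1+\kappa)np/c\,.
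\]
We integrate \eqref{EQN:One} over the part of $R_j$ on which $\sigma^j$ is mild, and we sum over $j$. This yields
\begin{equation}\label{EQN:Step2}
J(\alpha)\ge np\Big(1-e^{-M}-4\theta-\frac{(10+8\kappa)p}{c}\Big)-M\sum_j\PP(F_j)\,.
\end{equation}

It remains to show that the events $F_j$ are rare. Call a block \textit{weak} at time $t$ if at least half of its banks either have failed before $t$ or have $\xi^i_t\le4x$. Call a block \textit{linked} at time $t$ if, in the subgraph of $G$ formed by this block and the weak blocks, its component has more than $m/2$ vertices. This property does not involve the capitals of the banks in the block itself.

On $F_j$, bank $j$ is a trigger and at least one of the following holds at time $\tau_j$ in the history $\tau$:
\begin{description}
\item[$F^1_j$:] bank $j$ is not at risk;
\item[$F^2_j$:] its block is not linked;
\item[$F^3_j$:] its block is crowded and linked, and fewer than $n/4$ banks have failed before.
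\end{description}
The requirement that $j$ is a trigger is part of each of these three events.

\medskip
\noindent\textit{Step 3: triggers are usually at risk.}
Fix a dyadic $w\le1$ and put $l=\gamma w^3$. Let $O$ be the event that $|\xi^j_t-\xi^j_{t'}|\le w/2$ whenever $|t-t'|\le l$. Gaussian tail bounds for $W^j$ and the Cauchy--Schwarz inequality for the drift give
\[
\PP(O^c)\le\frac Cl\,e^{-w^2/(Cl)}+\frac{16\,l}{w^2}\|\alpha^j\|^2\le C\gamma w\big(1+\|\alpha^j\|^2\big)\,.
\]
Condition on $\omega^{-j}$. Since $0\le\ell^j\le4\kappa$, we can split $(0,1]$ into at most $C\kappa/l$ intervals of length at most $l$, on each of which $t\mapsto\ell^j_{t-}(\sigma^j)$ varies by at most $w/2$. Let $I$ be one of them, and let
\[
I'=\{t\in I:\pi_j(t,w;\sigma^j)<\gamma^2w^4\}\,.
\]
Let $t\in I'$. If $O$ holds and $j$ is a trigger with $\tau_j\in I$ and $\tau_j\ge t$, then $\xi^j_t\le\ell^j_{t-}+w$. This event thus has conditional probability at most $\gamma^2w^4$. Take $t=\min I'$ if the minimum exists, and otherwise let $t$ decrease to $\inf I'$ within $I'$. We find that $O\cap\{j\text{ is a trigger},\ \tau_j\in I'\}$ has conditional probability at most $\gamma^2w^4$.

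The sum over the intervals is at most $C\kappa\gamma w$. Summing over $w$ and $j$ and using \eqref{EQN:Apriori}, we obtain
\begin{equation}\label{EQN:F1}
\sum_j\PP(F^1_j)\le C\kappa\gamma n\,.
\end{equation}

\medskip
\noindent\textit{Step 4: almost all blocks are linked.}
Call a bank rich if $\sup_t\xi^i_t>4x$. This requires $\sup_tW^i_t>2x$ or $\int_0^1|\alpha^i|\,dt>x$. By \eqref{EQN:Apriori}, the expected number of rich banks is at most $ne^{-2x^2}+2np/x^2$, which is at most $3np/x^2$ for large $x$.

Let $\mathcal B$ be the set of blocks in which more than half of the banks are rich. All other blocks are weak at all times. Every edge leaving a component of $G\setminus\mathcal B$ ends in $\mathcal B$. By expansion, the components with at most $m/2$ vertices therefore contain at most $18|\mathcal B|$ blocks in total. So all but $19|\mathcal B|$ blocks are linked at all times. Since $d|\mathcal B|$ is at most twice the number of rich banks,
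\begin{equation}\label{EQN:F2}
\sum_j\PP(F^2_j)\le19\,d\,\EE|\mathcal B|\le114\,np/x^2\,.
\end{equation}

\medskip
\noindent\textit{Step 5: a trigger in a crowded block may sweep the network.}
Fix a bank $k$ and a set $S$ not containing $k$. Let $E_{k,S}$ be the event that $k$ is a trigger and $S=\{j\ne k:\tau_j\ge\tau_k\}$. Condition on $(\omega_j)_{j\notin S}$, which fixes $\sigma=\sigma^S$ and $t=\sigma_k$. By \eqref{EQN:Cav}, $E_{k,S}$ occurs exactly when both of the following hold:
\begin{itemize}
\item in the system with history $\sigma$, bank $k$ is a trigger and all other banks outside $S$ have failed before $t$;
\item $\tau_j(\sigma)\ge t$ for every $j\in S$.
\end{itemize}
The first condition is determined by the conditioning, and the second is a product event. Hence, after conditioning on $E_{k,S}$ as well, the variables $(\omega_j)_{j\in S}$ are still independent, and the defaults before $t$ are fixed. Moreover, every $j\in S$ that is at risk at $t$ satisfies $\xi^j_t\le\ell^j_{t-}+w$ with conditional probability at least $\gamma^2(w/2)^4$, for every $w\in(0,1]$.

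Suppose that the block of $k$ is crowded at $t$ and that $d\ge2/\theta$. We can then select in it banks $j_1,\dots,j_q\in S$ which are at risk, with $q=\lceil\theta d\rceil$. The event
\[
\xi^{j_i}_t\le\ell^{j_i}_{t-}+i/d\qquad\text{for }i=1,\dots,q
\]
has conditional probability at least
\[
\prod_{i=1}^d\gamma^2\Big(\frac i{2d}\Big)^4\ge\Big(\frac{\gamma^2}{(2e)^4}\Big)^d=:e^{-C_1d}\,.
\]
It is conditionally independent of the event that the block of $k$ is linked, which involves only other blocks.

Suppose that both events occur. Since $\kappa\ge1$, the banks $j_1,\dots,j_q$ fail one after another at time $t$. Once $\theta d$ banks of a block have failed, every bank in an adjacent block has lost at least $\kappa\theta=4x$. In each adjacent weak block, at least $d/2\ge\theta d$ banks have then failed by time $t$. The cascade thus spreads through the whole component, which contains at least $m/2$ other blocks. So at least $n/4$ banks have failed by time $t$.

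Let $E_k^*$ be the event that $k$ is a trigger and that the number of defaults first reaches or exceeds $n/4$ at time $\tau_k$. Summing over $S$, we have proved that $\PP(E_k^*)\ge e^{-C_1d}\,\PP(F^3_k)$. The events $E^*_k$ are almost surely disjoint, and hence
\begin{equation}\label{EQN:F3}
\sum_k\PP(F^3_k)\le e^{C_1d}\,.
\end{equation}

\medskip
\noindent\textit{Step 6: choice of the constants.}
By \eqref{EQN:Step2}--\eqref{EQN:F3},
\[
\frac{J(\alpha)}{np}\ge1-e^{-M}-4\theta-\frac{(10+8\kappa)p}c-\frac{114M}{x^2}-\frac{CM\kappa\gamma}p-\frac{Me^{C_1d}}{np}\,.
\]
The first two subtracted terms equal $\varepsilon/12$. The next two are at most $\varepsilon/12$ for large $x$, because $\kappa$ is linear in $x$ and $p\le e^{-x^2/2}$. We fix such an $x$, and then choose $\gamma$ so that the fifth term is at most $\varepsilon/12$. This fixes $C_1$. If $C_*\ge C_1+1$ and $n\ge e^{C_*d}$, the last term is at most $Me^{-d}/p$, which is at most $\varepsilon/12$ for $d\ge d_0$. Therefore
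\[
J(\alpha)\ge(1-\varepsilon/2)np\ge(1-\varepsilon/2)(1-p)\,\mathcal G\ge(1-\varepsilon)\,\mathcal G\,,
\]
which proves (iii).
\end{proof}

\end{document}
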